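# U-Shaped Learning Can Be Necessary for Efficient Language Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner is U-shaped if it gives up a correct conjecture and later recovers it. Such behaviour is known to be unnecessary for explanatory learning from text. Carlucci, Case, Jain and Stephan asked whether it can become necessary when the complexity of learning is bounded. We show that it can, and determine by how much.

We exhibit a class of regular languages which is learnable in polynomial time, each language from one short example. Suppose that a computable learner has characteristic sets for this class. Suppose also that on a certain member with $n+3$ states it is correct once $k$ suitable examples have appeared, uses at most $b$ grammars afterwards, and makes at most $u$ U-shapes. If $k$ and a bound on the lengths of the examples are recursive in $n$, then $k\cdot b\cdot(u+1)=\Omega(2^n)$. This is optimal up to a constant factor. So polynomial bounds on the data and on $b$ force exponentially many U-shapes, whatever the running time of the learner.

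For a related class of recursively enumerable languages, the forced errors are overregularizations. For automata as hypotheses, we give a class whose U-shapes can be avoided in polynomial time and data iff NP = coNP. By contrast, with negative examples all regular languages are learnable in polynomial time and data by a consistent learner without U-shapes.

## 1 Introduction and Motivation

Children who have been saying "went" often begin to say "goed", and only later settle on "went" for good [18]. A development in which something is got right, then lost and then regained is called *U-shaped*. It looks wasteful, and one would like to know whether a learner can have a compelling reason for it.

The question becomes precise in Gold's model [14]. A learner reads a *text*, that is, a listing of the words of a language, and conjectures a grammar after each word. An *explanatory* learner converges to one correct grammar. A *vacillatory* learner [7] may end up alternating among a bounded number of correct grammars. A *behaviourally correct* learner only has to be correct from some point on.

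An argument of Fulk, Jain and Osherson [13] shows that behaviourally correct learners sometimes need U-shapes. Carlucci, Case, Jain and Stephan [6] proved the same for vacillatory learners and for teams. For explanatory learning, however, Baliga, Case, Merkle, Stephan and Wiehagen [2] showed that U-shapes can always be removed. Later work examined learners with limited memory or limited access to the order of the data [5,8,9]; see [4] for a survey.

Two issues are raised at the end of [6]. The first is whether bounds on the complexity of learning can make U-shapes necessary. The second is that the U-shapes forced there run from a rule to a finite table and back, whereas children err by applying a rule too widely. We answer the first question and show that errors of the children's kind can also be forced.

A bound on the time per conjecture means little by itself, since a learner can postpone its work [20]. We therefore use the standard criterion of Gold [15] and de la Higuera [16]. It asks that every language have a small *characteristic set*: once these examples have appeared, in any order and among any others, the learner is correct. We allow arbitrary programs as grammars, so we also count how many different grammars the learner uses from that moment on. We call this number the *width*. For a learner which outputs minimal automata it is 1.

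Our main result concerns a class $\mathcal R$ of regular languages, made of simple rules $R_n$ and finite tables. A polynomial-time learner identifies each of them from one short example. Now take any computable learner with characteristic sets for $\mathcal R$. Suppose that on $R_n$ it needs at most $k$ examples, has width at most $b$ and makes at most $u$ U-shapes. If $k$ and a bound on the lengths of the examples are recursive in $n$, then Theorem 8 gives

$$k\cdot b\cdot (u+1)\;>\;2^n/c$$

for a constant $c$. Theorem 11 gives a general simulation which attains this bound on $\mathcal R$ up to a constant factor. So the U-shapes of an explanatory learner can be removed, but sometimes only at an exponential cost in examples or in grammars. For width 1, Theorem 10 shows that the U-shapes occur with high probability on independent samples from a suitable distribution.

Theorem 13 uses a class containing nonregular languages. On it, every learner with polynomial data and width must pass from a correct grammar to one which extends a rule to its exceptions, and back. Theorems 14 and 15 concern restricted hypotheses and give classes where the obstacle is computation time. Theorem 17 shows that for regular languages the need for U-shapes disappears when negative examples are available.

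The closest earlier results are the following. Angluin [1] gave a family on which every learner using the family's own hypotheses must overgeneralize. This forces a U-shape on such learners, but by [2] not on learners using arbitrary grammars. Fisman, Frenkel and Zilles [11] showed that small characteristic sets need not be computable. Wiehagen and Zeugmann [23] showed that inconsistency, another apparently irrational behaviour, can be necessary for efficiency. Our lower bounds use the incompressibility argument familiar from Chaitin's incompleteness theorem [10]. Other borrowed ideas are credited where they occur.

Section 2 contains the definitions. Sections 3 and 4 prove the lower and the upper bound. Section 5 treats overregularization, Section 6 computation time and Section 7 negative examples. Section 8 summarizes the results and their limitations.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$. Words are ordered by length, and lexicographically within each length. We fix a standard acceptable programming system $\varphi$ on words, in which parameters can be inserted into programs in polynomial time. $W_e$ is the domain of $\varphi_e$, and $e$ is called an *index* of $W_e$. For a regular language $L$, $\mathrm{size}(L)$ is the number of states of its minimal complete deterministic finite automaton (DFA).

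A *text* for $L$ is an infinite sequence $T$ of words and pause symbols whose set of words, $\mathrm{content}(T)$, is $L$. Its initial segment of length $m$ is $T[m]$. The letters $\sigma,\tau$ denote finite sequences. For a finite set $S$ of words, $\overline S$ is the sequence listing $S$ in increasing order.

**Definition 1** [2,14] A *learner* is a total computable map $\mathbf M$ from finite sequences to indices. It **TxtEx**-*learns* a class $\mathcal L$ iff on every text for every $L\in\mathcal L$ its conjectures converge to an index of $L$.

If $\mathbf M$ is eventually correct on a text $T$ for $L$, then its *number of U-shapes* on $T$ is the number of $m$ with
$$W_{\mathbf M(T[m])}=L\neq W_{\mathbf M(T[m+1])}.$$
$\mathbf M$ is *non U-shaped* on $\mathcal L$ iff this number is 0 on all texts for members of $\mathcal L$.

A learner is *consistent* if each conjecture agrees with the data on which it is made. It is *set-driven* if its conjecture depends only on the set of data. A *DFA-learner* outputs minimal DFAs in a canonical form, which we regard as indices.

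**Definition 2** A finite set $C\subseteq L$ is a *characteristic set* of $L$ for $\mathbf M$ iff, for every text $T$ for $L$, all members of
$$\{\mathbf M(T[m]) : C\subseteq \mathrm{content}(T[m])\}$$
are indices of $L$. It has *width at most $b$* iff, for every such text, the displayed set has at most $b$ members.

$\mathbf M$ learns $\mathcal L$ *from polynomial data* iff there is a polynomial $p$ such that every $L\in\mathcal L$ has a characteristic set whose total length and width are at most $p(\mathrm{size}(L))$. *Polynomial time* refers to the total length of the input sequence.

For a DFA-learner every characteristic set has width 1, so this is the usual data bound of [15,16]. For other learners, a bound on the width is a quantitative form of the convergence requirement. It holds, for example, if the learner makes only polynomially many mind changes.

**Theorem 3** [2] *Every* **TxtEx**-*learnable class has a non U-shaped* **TxtEx**-*learner.*

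Let $Q$ be the set of *compressible* words, that is, of words $x=\varphi_e(p)$ with $e+1+|p|<|x|$. The descriptions $0^e1p$ are distinct, and fewer than $2^n$ of them are shorter than $n$. So for every $n$ some word of length $n$ lies outside $Q$.

The set $Q$ is recursively enumerable (r.e.). Fix an enumeration $Q_1\subseteq Q_2\subseteq\cdots$ of $Q$ so slow that $Q_t$ has total length less than $t$ and can be listed in time polynomial in $t$. The following fact is standard.

**Lemma 4** *Let the sets $X_n\subseteq\Sigma^n$ be uniformly r.e. There is a constant $c\ge1$ such that, for all $n$, every word among the first $\lfloor 2^n/c\rfloor$ words enumerated into $X_n$ belongs to $Q$.*

**Proof.** On input $0^d1q$, read $q$ as a binary number $j$ and output word number $j$, counting from 0, in the enumeration of $X_{|q|+2d}$. Let $e$ be a program for this procedure, and put $d=e+3$ and $c=4^d$. For $n<2d$ there is nothing to prove. For $n\geq 2d$, each of the first $2^{n-2d}$ words of $X_n$ has a description of length $(e+1)+(d+1)+(n-2d)=n-1$. ∎

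## 3 U-Shaped Learning from Few Examples

**Definition 5** For $t>n\geq1$ define the *rule* $R_n$ and the *table* $F_{n,t}$ by
$$R_n=\{0^n1x : x\in\Sigma^*\},\qquad F_{n,t}=\{0^n1x : |x|\le t\ \wedge\ (|x|\neq n\ \vee\ x\in Q_t)\}.$$
We call $x$ the *stem* of $0^n1x$. The class $\mathcal R$ consists of all rules and tables.

We have $\mathrm{size}(R_n)=n+3$. The table $F_{n,t}$ is finite and contains a word of length $n+1+t$, so its size exceeds $n+1+t$.

**Proposition 6** *There is a consistent, set-driven, polynomial-time DFA-learner for which every $L\in\mathcal R$ has a characteristic set consisting of one word of length at most $2\,\mathrm{size}(L)$.*

**Proof.** Let $S$ be the set of data. If $S$ is empty or is contained in no rule, conjecture $S$. Otherwise let $S\subseteq R_n$, and let $t$ be the greatest length of a stem in $S$. Conjecture $F_{n,t}$ if $t>n$ and $S\subseteq F_{n,t}$, and conjecture $R_n$ otherwise. A DFA for $F_{n,t}$ is obtained in polynomial time from a length counter and the list $Q_t$.

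The set $\{0^n10^t\}$ is characteristic for $F_{n,t}$. If $x\in\Sigma^n-Q$, then $0^n1x$ lies in no table, so $\{0^n1x\}$ is characteristic for $R_n$. ∎

Thus one incompressible stem justifies the rule, but no learner can recognize such a stem. We exploit this by computing a few examples which make a given learner conjecture the rule. Because they were computed, their stems of length $n$ are compressible. Hence the examples fit into a table, and the learner can be made to retreat to that table.

The difficulty is that one cannot decide whether a conjectured program is correct. The next lemma avoids this by comparing indices only. It uses an observation from the proof of [6, Theorem 11]: if a correct conjecture repeats an earlier index, then the learner was already correct earlier.

**Lemma 7** *There is a partial algorithm which, given a learner $\mathbf N$, a finite set $V$, a number $k$ and a sequence $\sigma$, searches for a sequence $\tau$ of words from $V$, with the following property. Suppose that $L\supseteq V\cup\mathrm{content}(\sigma)$ has a characteristic set $C\subseteq V$ for $\mathbf N$ with $|C|\le k$ and width at most $b$. Then the search succeeds, $\tau$ has at most $kb$ entries, and $\mathbf N(\sigma\tau')$ is an index of $L$ for some initial segment $\tau'$ of $\tau$.*

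**Proof.** Call $\tau$ *saturated* if for every $E\subseteq V$ with $|E|\le k$ there is an initial segment $\tau'$ of $\tau$ with
$$\mathbf N(\sigma\tau\overline E)=\mathbf N(\sigma\tau').$$
This is decidable. The algorithm searches for a shortest saturated sequence over $V$.

To see that a short one exists, begin with $\tau=\overline C$. While $\tau$ is not saturated, append $\overline E$ for a set $E$ witnessing this. Each such step produces a new index after $C$ has appeared. Together with $\mathbf N(\sigma\overline C)$, these indices all occur on one text for $L$. So there are at most $b-1$ steps, and the resulting saturated sequence has at most $kb$ entries.

Now let $\tau$ be the sequence found and take $E=C$. Then $\mathbf N(\sigma\tau\overline C)$ is an index of $L$, and it equals $\mathbf N(\sigma\tau')$ for some initial segment $\tau'$ of $\tau$. ∎

**Theorem 8** *Let $\mathbf N$ be a learner for which every member of $\mathcal R$ has a characteristic set. Let $k,\ell,b$ be functions with positive integer values, where $k$ and $\ell$ are recursive. Suppose that each $R_n$ has a characteristic set of width at most $b(n)$, consisting of at most $k(n)$ words of length at most $\ell(n)$.*

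*Then there is a constant $c$ such that, for every $n$, $\mathbf N$ makes at least*
$$\left\lfloor \frac{2^n}{c\,k(n)\,b(n)}\right\rfloor$$
*U-shapes on some text for $R_n$.*

**Proof.** For each $n$, let $V$ be the set of words in $R_n$ of length at most $\ell(n)$. Start with the empty sequence $\sigma$ and repeat the following round.

(a) Apply Lemma 7 to $\mathbf N,V,k(n),\sigma$ and append the resulting $\tau$ to $\sigma$. Enumerate into $X_n$ all stems of length $n$ occurring in $\tau$.

(b) Search for a $t>n$ with $\mathrm{content}(\sigma)\subseteq F_{n,t}$. If one is found, append $\overline{F_{n,t}}$ to $\sigma$.

The sets $X_n$ are uniformly r.e., even if a search fails to terminate. Let $c$ be their constant from Lemma 4. Note that the construction does not use $c$.

The content of $\sigma$ always lies in $R_n$. So step (a) always terminates and adds at most $k(n)b(n)$ words to $X_n$.

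Consider round $j$, where $j\,k(n)b(n)\le 2^n/c$. After step (a), all words enumerated into $X_n$ so far belong to $Q$. Every other stem of length $n$ in $\sigma$ came from a table, so it belongs to $Q$ as well. Hence every sufficiently large $t$ satisfies the condition in (b), and the round is completed.

In each completed round, $\mathbf N$ conjectures $R_n$ at some point of step (a). At the end of step (b) the content of $\sigma$ is exactly $F_{n,t}$, so it includes a characteristic set of that table. There $\mathbf N$ conjectures $F_{n,t}\ne R_n$. Thus every completed round contains a change from a correct to an incorrect conjecture. Stop after the stated number of rounds and extend $\sigma$ to a text for $R_n$. ∎

**Corollary 9** *The class $\mathcal R$ is learnable in polynomial time from polynomial data. For every learner which learns $\mathcal R$ from polynomial data, there is a polynomial $q$ such that the learner makes at least $\lfloor 2^n/q(n)\rfloor$ U-shapes on some text for $R_n$.*

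For width 1, the U-shapes do not depend on a carefully arranged order of presentation.

**Theorem 10** *Assume the hypotheses of Theorem 8 with $b(n)=1$. There is a constant $c$ such that every $R_n$ is the support of a probability distribution with the following property. On a sequence of independent samples, $\mathbf N$ makes at least $\lfloor 2^n/(c\,k(n))\rfloor$ U-shapes with probability at least $1-2^{-n}$.*

**Proof.** Fix $n$, let $V$ be as in the previous proof, and let $C\subseteq V$ be the given characteristic set of $R_n$. It is nonempty, because $\mathbf N$ also learns the tables.

Call a sequence $\sigma$ of words from $R_n$ *settled* if $\mathbf N(\sigma\overline V)=\mathbf N(\sigma)$. This is decidable. If $\sigma$ is settled, then $\mathbf N(\sigma)$ is an index of $R_n$. Since the width is 1, every $\sigma$ containing $C$ is settled.

Put $\lambda=4^{n+1}$, $B_0=\emptyset$ and $m_0=1$. We define finite sets $B_1\subseteq B_2\subseteq\cdots$, bounds $a_r\ge|B_r|$ and times $m_r=2\lambda^2a_r^2m_{r-1}$.

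- For odd $r$, let $a_r=|B_{r-1}\cup V|$, which determines $m_r$. Find a nonempty $E\subseteq V$ with $|E|\le k(n)$ such that all sequences of length $m_r$ with content $B_{r-1}\cup E$ are settled. The search is finite, and $C$ qualifies. Put $B_r=B_{r-1}\cup E$, and enumerate the stems of length $n$ in $E$ into $X_n$.
- For even $r$, search for a table $F_{n,t}\supseteq B_{r-1}$. Put $B_r=F_{n,t}$ and $a_r=|B_r|$.

Take $c$ from Lemma 4 and put $u=\lfloor 2^n/(c\,k(n))\rfloor$. As in Theorem 8, the sets $B_1,\dots,B_{2u}$ are all defined.

To draw a word, first choose a level in $\{1,\dots,2u+1\}$ such that the level exceeds $r$ with probability $1/(\lambda m_r)$, for $1\le r\le 2u$. At a level $r\le 2u$, draw uniformly from $B_r$. At the last level, draw from any distribution with support $R_n$. A sequence $T$ of independent draws is almost surely a text for $R_n$.

Let $1\le r\le 2u$. The probability that one of the first $m_r$ draws has level above $r$ is at most $1/\lambda$. Level $r$ has probability at least $1/(2\lambda m_{r-1})$. So a given word of $B_r$ is absent from $T[m_r]$ with probability at most
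$$\exp\!\left(-\frac{m_r}{2\lambda m_{r-1}a_r}\right)=e^{-\lambda a_r}\le\frac1{\lambda a_r}.$$
Hence $\mathrm{content}(T[m_r])=B_r$ except with probability at most $2/\lambda$.

These equalities hold for all $r\le 2u$ except with probability at most $4u/\lambda\le 2^{-n}$. When they hold, $\mathbf N(T[m_r])$ is an index of $R_n$ for odd $r$ and of a table for even $r$. This gives $u$ U-shapes. ∎

## 4 Trading U-Shapes for Examples and Grammars

We now show that each of the three resources in Theorem 8 can replace the other two. The simulation applies to every class of regular languages which a DFA-learner learns from polynomial data.

Fix a polynomial $\ell$. For a regular language $H$, let $V(H)$ be the set of its words of length at most $\ell(\mathrm{size}(H))$. Let $b(s)\ge1$ and $u(s)\ge0$ be integer functions computable in time polynomial in $s$. Their values are written in binary and may be exponentially large.

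**Theorem 11** *Let $\mathcal L$ be a class of regular languages. Let $\mathbf M$ be a DFA-learner for which each nonempty $L\in\mathcal L$ has a nonempty characteristic set $C_L\subseteq V(L)$. Then $\mathcal L$ has a* **TxtEx**-*learner $\mathbf N$ such that, for each nonempty $L\in\mathcal L$ of size $s$,*

(1) *$\mathbf N$ makes at most $u(s)$ U-shapes on each text for $L$;*

(2) *$L$ has a characteristic set for $\mathbf N$ which is contained in $V(L)$, has width at most $b(s)$, and has at most*
$$|C_L|\cdot\left\lceil\frac{|V(L)|}{b(s)(u(s)+1)}\right\rceil$$
*words.*

*If $\mathbf M$ runs in polynomial time, so does $\mathbf N$. If $b$ is constantly 1, then $\mathbf N$ is a DFA-learner.*

**Proof.** Write $\mathbf M(S)$ for the language conjectured on $\overline S$. Then $\mathbf M(S)=L$ whenever $C_L\subseteq S\subseteq L$.

For $H$ of size $s$, cut the ordered set $V(H)$ into consecutive nonempty *blocks* of $\lceil |V(H)|/(b(s)(u(s)+1))\rceil$ words, the last of which may be shorter. There are at most $b(s)(u(s)+1)$ blocks.

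As in [2,6], we use grammars which spoil themselves. Call a pair $(H,D)$ *refuted* if $\mathbf M(S)\neq H$ for some finite $S$ with $D\subseteq S\subseteq H$. The program $g(H,D)$ enumerates $H$ while searching for a refutation. If it finds one, it acts as follows.

- If $\Sigma^*\notin\mathcal L$, it enumerates $\Sigma^*$.
- If $\Sigma^*\in\mathcal L$, it enumerates $C_{\Sigma^*}$ and stops. The resulting finite set $F$ is not in $\mathcal L$, since $\mathbf M(F)=\Sigma^*$.

So for $L\in\mathcal L$, the program $g(H,D)$ is an index of $L$ iff $H=L$ and $(L,D)$ is not refuted.

On input $\sigma$, the learner $\mathbf N$ computes $H=\mathbf M(\mathrm{content}(\sigma))$ and $s=\mathrm{size}(H)$. Let $\tau$ be the longest initial segment of $\sigma$ with $\mathbf M(\mathrm{content}(\tau))\ne H$, or the empty sequence if there is none. Let $D$ be the union of the blocks of $H$ contained in $\mathrm{content}(\sigma)$. Let $r$ be the number of these blocks which are not contained in $\mathrm{content}(\tau)$. Put
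$$\mathbf N(\sigma)=\begin{cases}\text{the DFA for }\emptyset&\text{if } r=0;\\ g(H,D)&\text{if } 0<r<b(s);\\ \text{the DFA for }H&\text{if } r\ge b(s).\end{cases}$$
On the text for $\emptyset$, $\mathbf N$ is always correct.

Now let $T$ be a text for a nonempty $L\in\mathcal L$ of size $s$. A *run* is a maximal interval of times $m$ with $\mathbf M(\mathrm{content}(T[m]))=L$. The last run is infinite. Outside the runs $\mathbf N$ is incorrect. During a run, $r$ counts the blocks of $L$ completed in that run so far.

We first verify (2). Let $C'$ be the union of the blocks meeting $C_L$; it satisfies the stated bound. Once $C'$ has appeared, the last run has begun and $D\supseteq C_L$, so $(L,D)$ is not refuted. Some block of $C'$ was completed during the last run, because $C_L$ was not contained in the data before that run. So $r\ge1$, and $\mathbf N$ is correct from then on. Its output on $T$ is then determined by the nondecreasing number $\min(r,b(s))$. Hence it uses at most $b(s)$ indices and converges.

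For (1), suppose that $\mathbf N$ is correct at a time when $r<b(s)$. Then $(L,D)$ is not refuted. So the current run is the last one, no later pair $(L,D')$ is refuted, and $\mathbf N$ remains correct. If instead $r\ge b(s)$, then $\mathbf N$ remains correct to the end of the run.

Thus each U-shape ends a run in which at least $b(s)$ blocks were completed. The last run completes at least one further block. Since there are at most $b(s)(u(s)+1)$ blocks, there are at most $u(s)$ U-shapes.

Finally, $|V(H)|$ and the rank of a word in $V(H)$ are computable in polynomial time by counting paths in the DFA. So $\mathbf N$ can assign the data to blocks and test by counting which blocks are complete. ∎

Apply the theorem to Proposition 6 with $\ell(s)=2s$. Then $|V(R_n)|<2^{n+6}$, and we obtain the following counterpart of Theorem 8.

**Corollary 12** *Let $b(n)\geq1$ and $u(n)\geq0$ be computable in time polynomial in $n$. There is a polynomial-time learner with characteristic sets for $\mathcal R$ which makes at most $u(n)$ U-shapes on each text for $R_n$. For this learner, $R_n$ has a characteristic set of width at most $b(n)$, consisting of at most*
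$$\left\lceil \frac{2^{n+6}}{b(n)(u(n)+1)}\right\rceil$$
*words of length at most $2n+6$.*

Taking $b=1$ and $u=0$ in Theorem 11 shows that $\mathcal R$ has a non U-shaped polynomial-time DFA-learner. So the U-shapes of Corollary 9 are due to the data bound alone. Taking $b(n)=2^{n+6}$ and $u=0$ shows that the width cannot be omitted from Theorem 8.

## 5 Overregularization

In Section 3 the learner retreats to a subset of the target. We now force it to accept words outside the target, after it has correctly rejected them. For $n\ge1$ and $t\ge2^n$ let
$$A_n=\{0^n1x : |x|<2^n\ \vee\ x\in Q\},$$
$$G_{n,t}=\{0^n1x : (|x|<2^n\wedge|x|\ne n)\ \vee\ x\in Q_t\ \vee\ |x|=t\}.$$
Thus $A_n$ is the rule $R_n$ with exceptions, namely the long incompressible stems. The language $G_{n,t}$ applies the rule to all stems of length $t$, including the exceptions.

Let $\mathcal A$ be the class of these languages. Here we do not measure size by automata, but give $A_n$ size $n$ and $G_{n,t}$ size $t$.

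**Theorem 13** *The class $\mathcal A$ is learnable in polynomial time from polynomial data, and it has a non U-shaped* **TxtEx**-*learner.*

*If $\mathbf N$ learns $\mathcal A$ from polynomial data, then there is a polynomial $q$ with the following property. For all sufficiently large $n$, there is a text for $A_n$ on which $\mathbf N$ passes at least $\lfloor 2^n/q(n)\rfloor$ times from $A_n$ to some $G_{n,t}$ and back to $A_n$.*

**Proof.** Given nonempty data $S\subseteq R_n$ whose longest stem has length $t$, conjecture $G_{n,t}$ if $t\ge2^n$ and $S\subseteq G_{n,t}$. Otherwise conjecture $A_n$. Use a fixed index for each language. As in Proposition 6, the words $0^n10^t$ and $0^n1x$ with $x\in\Sigma^n-Q$ give characteristic sets of width 1. Theorem 3 now provides a non U-shaped learner.

Let $\mathbf N$ learn $\mathcal A$ from data bounded by the polynomial $p$, which we may take to have positive integer coefficients. For each $n$ put $V=\{0^n1x:|x|<2^n\}$. Start with the empty sequence $\sigma$ and repeat the following round.

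(a) Apply Lemma 7 to $\mathbf N,V,p(n),\sigma$ and append the result to $\sigma$. Enumerate its stems of length $n$ into $X_n$.

(b) Search for a $t\ge2^n$, larger than in all earlier rounds, with $\mathrm{content}(\sigma)\subseteq G_{n,t}$.

(c) Apply Lemma 7 to $\mathbf N,G_{n,t},p(t),\sigma$ and append the result to $\sigma$. Enumerate its stems of length $t$ into $Y_t$.

The sets $Y_t$ collect the contributions of all $n$. Both families are uniformly r.e.

Whenever (c) is reached, the hypotheses of Lemma 7 hold for $L=G_{n,t}$. So (c) terminates, appends at most $p(t)^2$ words, and contains a point where $\mathbf N$ conjectures $G_{n,t}$. Each $n\le t$ contributes to $Y_t$ at most once, so $|Y_t|\le t\,p(t)^2$. By Lemma 4, $Y_t\subseteq Q$ for all sufficiently large $t$.

Now take $n$ so large that $p(n)<2^n$ and $Y_t\subseteq Q$ for all $t\geq2^n$. Every word appended in (c) has a stem which is shorter than $2^n$ or belongs to $Q_t\cup Y_t$. So the content of $\sigma$ stays inside $A_n$. Moreover, $V$ contains the characteristic set of $A_n$. Hence (a) terminates, appends at most $p(n)^2$ words, and contains a point where $\mathbf N$ conjectures $A_n$.

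Let $c$ be the constant of Lemma 4 for the sets $X_n$. In the first $\lfloor 2^n/(c\,p(n)^2)\rfloor$ rounds, every stem in $\sigma$ of length $n$ or of length at least $2^n$ belongs to $Q$. So the search in (b) succeeds in these rounds. Extend the resulting sequence to a text for $A_n$. On this text $\mathbf N$ eventually returns to $A_n$ once more. ∎

## 6 Learning in Polynomial Time

The preceding lower bounds hold for all computable learners, but the forcing texts contain extremely long words. We next give two classes for which short inputs suffice and the obstacle is computation time. In the first, a non U-shaped learner amounts to a proof system for unsatisfiability.

**Theorem 14** *There is a class of regular languages which has*

(1) *a DFA-learner working in polynomial time from polynomial data, and*

(2) *a non U-shaped DFA-learner working from polynomial data,*

*but which has a non U-shaped DFA-learner working in polynomial time from polynomial data iff* NP = coNP.

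**Proof.** Identify propositional formulas $\alpha$ with the words of a standard prefix-free code, and put $R_\alpha=\alpha\Sigma^*$. For $a\in\Sigma$, an *$a$-witness* is a word $\alpha aw$ where $w$ is a satisfying assignment of $\alpha$.

Call a finite $F\subseteq R_\alpha$ *admissible* if it contains a 0-witness and no 1-witness, and $|F|$ is at most the length of its longest word. The total length of such an $F$ is at most $\mathrm{size}(F)^2$. The class consists of all $R_\alpha$ and all admissible sets.

For (1), conjecture the set of data if it is empty or admissible, and $R_\alpha$ otherwise. An admissible set is its own characteristic set. For $R_\alpha$, take a 1-witness if there is one, and the word $\alpha$ otherwise.

For (2), conjecture $R_\alpha$ if $\alpha$ is unsatisfiable or a 1-witness has appeared. Otherwise conjecture the set of data. This learner has the same characteristic sets and never leaves a correct conjecture.

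If NP = coNP, then unsatisfiable formulas have short certificates which can be checked in polynomial time. In the second learner, replace the unsatisfiability test by the test whether some datum is $\alpha\pi$ for such a certificate $\pi$. For unsatisfiable $\alpha$, this word becomes the characteristic set. The learner is still non U-shaped and now runs in polynomial time.

Conversely, let $\mathbf N$ be a non U-shaped polynomial-time DFA-learner with polynomial data bound $p$. We claim that $\alpha$ is unsatisfiable iff there is a set $S\subseteq R_\alpha$ such that

- $S$ has total length at most $p(\mathrm{size}(R_\alpha))$;
- $S$ contains no 1-witness;
- $\mathbf N(\overline S)$ accepts exactly $R_\alpha$.

If $\alpha$ is unsatisfiable, a characteristic set will do. Suppose that $\alpha$ is satisfiable and such an $S$ exists. Adding a 0-witness and a sufficiently long word $\alpha0^m$ to $S$ gives an admissible set. On a text for this set beginning with $\overline S$, $\mathbf N$ eventually leaves $R_\alpha$. From that point we can continue with a text for $R_\alpha$, which yields a U-shape. This proves the claim.

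The three conditions can be checked in polynomial time. So unsatisfiability is in NP, and NP = coNP. ∎

The second class is a familiar one. For $n\ge2$, consider the subsets of $\Sigma^n$ defined by monotone formulas in disjunctive normal form with at most $n/2$ terms. Let $\mathcal D$ be the class of all these sets, with $n$ as size. Call a learner *proper* if its conjectures are such formulas.

**Theorem 15** *The class $\mathcal D$ has a proper consistent learner working in polynomial time from polynomial data. It has a proper, consistent, non U-shaped polynomial-time learner iff* P = NP.

**Proof.** If the data have at most $n/2$ coordinatewise minimal elements, conjecture the disjunction of the corresponding terms. Otherwise conjecture the empty term, which defines $\Sigma^n$. The minimal elements of the target form a characteristic set.

Suppose that P = NP. Keep each conjecture until it is contradicted. Then choose a formula whose language is inclusion-minimal among those in $\mathcal D$ containing the data. This search lies in the polynomial hierarchy, so it takes polynomial time. The learner is non U-shaped. Once the minimal elements of the target have appeared, its conjecture contains the target by monotonicity, and equals it by minimality.

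Conversely, let $\mathbf N$ be a learner of the stated kind. It is NP-complete to decide whether a graph with $n$ vertices has a vertex cover of size at most $n/2$; this follows from the usual problem by adding isolated vertices or triangles. Given a graph with at least one edge, feed $\mathbf N$ the characteristic vectors of its edges.

If the conjecture has no empty term, choose one variable from each term. By consistency these variables form a vertex cover of size at most $n/2$.

If the conjecture has an empty term, it defines $\Sigma^n$, and there is no such cover. Otherwise the disjunction of the variables in the cover would define a proper subset of $\Sigma^n$ which lies in $\mathcal D$ and contains the data. This would force a U-shape on $\Sigma^n$, as in the previous proof. So $\mathbf N$ decides the problem in polynomial time. ∎

## 7 Regular Languages Revisited

A *sample* of $L$ is a finite set of words, each labelled according to whether it belongs to $L$. Gold [15] and Oncina and García [19] gave consistent learners which identify the regular languages from samples in polynomial time and data. We show that such a learner can also keep every conjecture until it is contradicted.

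The construction uses the state-merging method for complete ordered data, which goes back to Trakhtenbrot and Barzdin [22] and Porat and Feldman [21]. Polynomial bounds for learning from least counterexamples are due to Ibarra and Jiang [17]; see also [3]. We prove the version that we need.

**Lemma 16** *To each regular language $L$ of size $s$ and each word $z$ one can assign a DFA $A(L,z)$ with the following properties.*

(1) *It has at most $s$ states and agrees with $L$ on all words $\le z$.*

(2) *It depends only on $z$ and on which words $\le z$ belong to $L$.*

(3) *It is computable in polynomial time from $z$ and a DFA for $L$.*

(4) *For fixed $L$ and increasing $z$, its language changes at most $2s(s-1)$ times.*

**Proof.** For $v\le x$, write $v\sim x$ if $vw\in L\Leftrightarrow xw\in L$ for all $w$ with $xw\le z$. Since $v\le x$ implies $vw\le xw$, the relations $v'\sim v$ and $v\sim x$ imply $v'\sim x$. Let $\rho(x)$ be the least $v$ with $v\sim x$. Then $\rho(\rho(x))=\rho(x)$.

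The states of $A(L,z)$ are the words $q$ with $\rho(q)=q$. The initial state is the empty word. The letter $a$ leads from $q$ to $\rho(qa)$, and $q$ is accepting iff $q\in L$.

Each state is an *access word*, that is, the least word reaching some state of the minimal DFA of $L$. So there are at most $s$ states. By induction on $|x|$, the state $q$ reached on $x$ satisfies $q\sim x$, since $q\sim x$ implies $\rho(qa)\sim qa\sim xa$. For $x\le z$ this gives $q\in L\Leftrightarrow x\in L$, which proves (1).

If $x>z$, then $\rho(x)$ is the empty word. So all states are $\le z$, and the construction consults only words $\le z$. This proves (2).

For (3), use breadth-first search to compute the access words and the least word distinguishing each pair of states of the minimal DFA. For $v\le x$, we have $v\sim x$ iff either $v$ and $x$ reach the same state, or the least word $w$ distinguishing their states satisfies $xw>z$. To find $\rho(x)$ it suffices to test the access words.

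For (4), the language is determined by the $2s$ values $\rho(qa)$, where $q$ is an access word and $a\in\Sigma$. As $z$ increases, each value can only increase, and it ranges over the $s$ access words. ∎

The learner sorts its sample and fills the gaps with its own predictions. It resembles the conversion of mistake-bounded learners into compression schemes by Floyd and Warmuth [12]. What matters here is that each update preserves all smaller words and increases the size only additively.

**Theorem 17** *There is a polynomial-time algorithm which maps every sample to a DFA consistent with it and has the following property. Every regular language $L$ of size $s$ has a sample $C(L)$, consisting of at most $2s^2$ words of length less than $2s$, such that on any sample $S$ of $L$ the algorithm conjectures $L$ iff $C(L)\subseteq S$.*

*In particular, the algorithm is non U-shaped and identifies all regular languages in polynomial time and data from positive and negative examples.*

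**Proof.** Start with $H=\emptyset$ and read the words of $S$ in increasing order. Whenever $H$ misclassifies the current word $z$, replace $H$ by the language of $A(H\,\Delta\,\{z\},z)$, where $\Delta$ denotes symmetric difference. At the end, output the minimal DFA of $H$.

An update at $z$ corrects $z$ and changes no smaller word. So the output is consistent with $S$. A DFA for $H\,\Delta\,\{z\}$ needs at most $|z|+1$ additional states, one for each prefix of $z$. By Lemma 16, all intermediate automata therefore have size linear in the length of the input, and the running time is polynomial.

Given $L$, put $H_0=\emptyset$. As long as $H_i\ne L$, let $z_{i+1}=\min(H_i\,\Delta\,L)$, and let $H_{i+1}$ be the language of $A(L,z_{i+1})$. The words $z_i$ increase and consecutive languages differ. By Lemma 16(4), the process reaches $L$ after at most $2s(s-1)+1\le 2s^2$ steps. Each $z_i$ is the least word distinguishing two automata with at most $s$ states, so $|z_i|<2s$. Let $C(L)$ consist of these words with their labels.

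Suppose that $S$ is a sample of $L$ containing $C(L)$. When the algorithm holds $H_i\neq L$, its next error is at $z_{i+1}$. The languages $H_i\,\Delta\,\{z_{i+1}\}$ and $L$ agree on all words $\le z_{i+1}$. By Lemma 16(2), the update gives $H_{i+1}$. So the algorithm ends with $L$.

Conversely, suppose that it ends with $L$, after updates at $y_1<\dots<y_r$. Since updates preserve all smaller words, the hypothesis held just before the update at $y_i$ agrees with $L$ below $y_i$ and differs from $L$ at $y_i$. By induction and Lemma 16(2), $y_i=z_i$ and the update gives $H_i$. As $H_r=L$, it follows that $C(L)\subseteq S$.

The condition $C(L)\subseteq S$ persists when more examples of $L$ arrive. So a correct conjecture is never abandoned. ∎

## 8 Summary and Final Discussion

We have shown the following.

- On the class $\mathcal R$ of regular languages, the optimal relation between examples, width and U-shapes on $R_n$ is $k\,b\,(u+1)=\Theta(2^n)$. The lower bound holds for all computable learners with characteristic sets for $\mathcal R$, when the bounds on the number and length of the examples are recursive.
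- For width 1, the U-shapes occur with high probability under a suitable distribution.
- On a class of r.e. languages, learning from polynomial data, which includes polynomial width, forces overregularization after correct behaviour.
- With restricted hypotheses, avoiding U-shapes efficiently is equivalent to NP = coNP for one class and to P = NP for another.
- From positive and negative examples, all regular languages are learnable consistently, in polynomial time and data, without U-shapes.

These results give a reason for U-shaped behaviour which applies even to explanatory learners. The evidence for a generalization can be short while a certificate that the evidence suffices is very long. A learner which waits for the certificate is slow, and one which does not wait must sometimes withdraw a conjecture that was right.

The results do not show that human language has this structure. The classes $\mathcal R$ and $\mathcal A$ were built for the purpose, and the forcing texts and distributions depend on the learner. In Theorem 13 the exceptions are infinite in number, and the overregularized conjecture also omits some words of the target. It remains open whether a class studied for independent reasons forces U-shapes on all efficient learners, whatever hypotheses they use.
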